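# Stealthy Secret Key Generation Can Require Logarithmically Many Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much interaction is needed for source-model stealthy secret key generation (SSKG). The public discussion must look independent of the warden's observation, and the terminals start from a short initial key. We give a single-letter condition on a finite source under which each public message multiplies the attainable key length by at most a constant. The condition holds for a satellite model with on-off fading in which the warden knows the fading states and receives packets more often than the legitimate terminals do. For sufficiently long packets, the stealthy key capacity of this source is within four bits of the upper bound $I(X;Y|Z)$, yet every fixed number of messages gives rate zero. With $n$ samples and an initial key of $s=o(n)$ bits, above a minimum set by the security level, $\Theta(\log(n/s))$ messages are necessary and sufficient for a positive rate. This order is the worst case: for every finite source, $O(\log(n/s))$ messages attain any rate below capacity once $s$ exceeds a constant multiple of $\log n$. We also give a sufficient condition, in terms of the less-noisy order, for every fixed number of messages to give rate zero.

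## I. Introduction

In the source model of secret key generation [3], [4], Alice, Bob and a warden Willie observe $X^n$, $Y^n$ and $Z^n$, and Alice and Bob agree on a key by public discussion. The discussion is usually correlated with $Z^n$, so Willie can tell that it is meaningful. Lin, Janda and Jorswieck [1] excluded this by imposing the effective secrecy criterion of Hou and Kramer [5]. They bounded the resulting capacity $C$ by

$$\max\{I(X;Y)-I(X;Z),\ I(X;Y)-I(Y;Z)\}\le C\le\min\{I(X;Y),\ I(X;Y|Z)\}.\tag{1}$$

Later work with Schaefer gives ordering conditions on the source under which stealth costs no rate [2]. Related channel models are treated in [6], [7].

The lower bound in (1) uses one-way discussion, while the upper bound allows any amount of interaction. The system in [1] also reinvests part of each key in its next round, starting from an initial key whose provision is left open. This paper asks how much of the gap in (1) interaction can close, and how many messages this takes when the initial key is short.

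Without stealth, little interaction is needed. Two messages give a positive rate whenever any protocol does [8], [9, Theorem 1]. Moreover, parallel repetition attains each rate below capacity with a number of messages that does not grow with $n$. Known lower bounds on rounds, such as [10], [11], concern the amount of communication and use a different source for each number of rounds.

Both facts fail under stealth. We prove the following.

- For a packet satellite model with on-off fading known to Willie, a better reception probability at Willie, and long packets, no fixed number of messages gives a positive rate. With logarithmically many messages, the upper bound in (1) is reached to within four bits. We determine the number of messages up to a factor that tends to one as the packets grow.
- For any finite source satisfying a single-letter condition, $r$ messages turn an initial key of $s$ bits into at most about $\lambda^{r-1}s$ bits. This holds for every protocol and block length. A less-noisy comparison, made separately on the two sides, gives an explicit $\lambda$ when it is strict.
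- For every finite source, logarithmically many messages and an initial key of logarithmic length attain any rate below capacity.

The closest earlier converse is the auxiliary-receiver method of Gohari and Anantharam [12]. It shows that no key exists if Willie is less noisy, with respect to the pair $(X,Y)$, than a variable $J$ with $X-J-Y$. This consequence appears in [9] and was recently used to exhibit bound information [13]. We compare Willie with $J$ on each side separately. That hypothesis is compatible with a positive capacity, and it limits the speed at which a key can grow.

Our proof also uses the telescoping identity of Csiszár and Körner [14], the replacement of a Markov constraint by a divergence penalty as in [15], and quantities modeled on internal information cost [16]. Our protocols combine key reinvestment [1], [7] with standard key extraction from erasures, as in [17].

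Section II defines the model. Section III states the main results and proves the bounds on key length. Section IV gives the sufficient condition and two examples, and Section V concludes. The Appendix proves the general bound on the number of messages.

*Notation:* Logarithms are base 2 unless written $\ln$, and $h$ is the binary entropy function. We write $X^i=(X_1,\dots,X_i)$ and $X_i^n=(X_i,\dots,X_n)$. Markov chains are written $X-Y-Z$, and $Q\ll P$ means that the support of $Q$ lies in that of $P$. The conditional divergence is $D(Q_{J|Y}\|P_{J|Y}|Q_Y)$. The symbol $[S]_c$ equals $S$ if $c=1$ and the erasure symbol if $c=0$.

## II. Preliminaries and System Model

The source $(X^n,Y^n,Z^n)$ is i.i.d. with law $P_{XYZ}$ on finite alphabets. Alice and Bob have private randomness. They also share an initial key $K_0$, uniform on $\{0,1\}^s$ and independent of the source.

They take turns sending public messages $\mathbf F=(F_1,\dots,F_r)$ from finite alphabets of any size. Either may start, and a message may be empty. The sender of $F_r$ computes a key $K\in\{0,1\}^k$, and the other terminal computes $\hat K$. The key may contain unused bits of $K_0$.

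**Definition 1.** Such a scheme is an $(n,r,s,k,\epsilon,\delta)$ *protocol* if $\Pr(K\ne\hat K)\le\delta$ and, for some pmf $Q_{\mathbf F}$,

$$D(P_{K\mathbf FZ^n}\,\|\,P_{\mathrm{Unif}}\,Q_{\mathbf F}\,P_{Z^n})\le\epsilon .\tag{2}$$

This is the effective secrecy constraint of [1]: a meaningless discussion has law $Q_{\mathbf F}$ and is independent of $Z^n$. Our converses allow any $Q_{\mathbf F}$, and our constructions use the uniform one. The left side of (2) equals

$$I(K,\mathbf F;Z^n)+\big[k-H(K|\mathbf F)\big]+D(P_{\mathbf F}\|Q_{\mathbf F}).\tag{3}$$

The capacity $C$ is the supremum of the rates $R$ for which there are protocols with $k\ge nR$, $s=o(n)$ and $\epsilon,\delta\to0$. The capacity $C_r$ is defined in the same way with at most $r$ messages. An initial key adds at most $s$ bits to the classical converse, so the upper bound in (1) applies to $C$.

Our main example is the *on-off satellite source* with parameters $(L,p,t)$, where $0<p,t<1$. A satellite broadcasts a packet $S$, uniform on $\{0,1\}^L$. The fading states $A,B\sim\mathrm{Bernoulli}(p)$ and $E\sim\mathrm{Bernoulli}(t)$ are independent of each other and of $S$. The observations are

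$$X=[S]_A,\qquad Y=[S]_B,\qquad Z=(A,B,[S]_E).\tag{4}$$

Thus each legitimate terminal knows its own state, and Willie knows both. Direct computation gives

$$I(X;Y)-I(X;Z)=p(p-t)L-h(p),\qquad I(X;Y|Z)=p^2(1-t)L.\tag{5}$$

Without stealth, two messages announcing the states attain the rate $I(X;Y|Z)$.

The general converse uses the following condition.

**Definition 2.** A *splitting* of a source consists of a channel $P_{J|XY}$ with $X-J-Y$, and of channels from $Z$ to $Z_A$ and to $Z_B$ such that $Z_A-X-Y$ and $Z_B-Y-X$. All outputs are finite, and the three channels use independent randomness.

For $\lambda>0$ and $\tau\ge0$, the splitting is *$(\lambda,\tau)$-dominated* if every $Q_{YJ}\ll P_{YJ}$ satisfies

$$D(Q_J\|P_J)\le D(Q_{Z_B}\|P_{Z_B})+(1+\lambda)\,D(Q_{J|Y}\|P_{J|Y}|Q_Y)+\tau,\tag{6}$$

and the same holds with $(X,Z_A)$ in place of $(Y,Z_B)$. Here $Q_{Z_B}$ is the output of $P_{Z_B|Y}$ for the input $Q_Y$.

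If $\tau=0$ and $Q_{J|Y}=P_{J|Y}$, then (6) says that Willie is less noisy than $J$ as seen from $Y$. The middle term makes this comparison stable when Bob has learned something about $J$.

## III. Main Results and Proofs

**Theorem 1.** *Consider the on-off satellite source.*

*(a) If $t>p$, every $(n,r,s,k,\epsilon,\delta)$ protocol satisfies*

$$(1-\delta)k\le\lambda^{r-1}(s+\epsilon)+1,\qquad\text{where }\lambda=\max\Big\{1,\ \frac{L+\log e}{\log(t/p)}\Big\}.\tag{7}$$

*(b) Let $\mu\ge2$ be an integer with $2\mu<p^2(1-t)L$. There is a constant $s_0$ such that, for all $n,r\ge1$, all $\epsilon\in(0,\frac12]$ and all even $s\ge s_0\log(1/\epsilon)$, there is an $(n,r,s,k,\epsilon,0)$ protocol with*

$$k\ge\min\{\mu^{r-1}s,\ (\mu-1)(2n-s)\}.\tag{8}$$

**Corollary 1.** *Let $t>p$ and $p^2(1-t)L>4$, and let $\mu$ be the largest integer allowed in Theorem 1(b). Then*

$$C_r=0\ \text{ for every } r,\qquad\text{while}\qquad I(X;Y|Z)-4\le 2(\mu-1)\le C\le I(X;Y|Z).$$

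*Fix $0<R<2(\mu-1)$, $\epsilon\in(0,\frac12]$ and $\delta<1$, and let $s$ be even with $s_0\log(1/\epsilon)\le s=o(n)$. The least number $r^*$ of messages that gives $k\ge nR$ satisfies*

$$\frac{\log(n/s)}{\log\lambda}-O(1)\le r^*\le\frac{\log(n/s)}{\log\mu}+O(1).\tag{9}$$

*Proof.* Inequality (7) gives $C_r=0$ and the left side of (9). Inequality (8) gives the right side of (9). With $s\approx\sqrt n$ and $\epsilon=1/n$, it also gives $C\ge2(\mu-1)$. Finally, $2\mu\ge p^2(1-t)L-2$ by the choice of $\mu$. ∎

**Remark 1.** For fixed $p<t$ and $L\to\infty$, both $\log\lambda$ and $\log\mu$ equal $\log L+O(1)$. The ratio of the leading constants in (9) therefore tends to one. By (5), the lower bound in (1) is already positive when $t<p-h(p)/(pL)$. So for long packets, the required number of messages jumps from one to $\Theta(\log(n/s))$ in a narrow window at $t=p$.

The next two theorems concern general sources.

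**Theorem 2.** *If a finite source has a $(\lambda,0)$-dominated splitting with $\lambda\ge1$, then every $(n,r,s,k,\epsilon,\delta)$ protocol satisfies*

$$(1-\delta)k\le\lambda^{r-1}(s+\epsilon)+1.$$

**Theorem 3.** *For every finite source and every $0<R<C$, there is a constant $c_0$ with the following property. If $c_0\log n\le s=o(n)$, then for all large $n$ there is an $(n,r,s,k,\frac1n,\frac1n)$ protocol with $k\ge nR$ and $r\le c_0\log(n/s)$.*

By Corollary 1, the order of $r$ in Theorem 3 cannot be improved in general.

**Remark 2.** Theorem 2 does not follow from a limit on communication. In the source (4), a terminal can publish a hash of its packets at a positive rate without being detected. The converse must show that such messages do not help.

We prove Theorem 1(b) and Theorem 2 below. Theorem 1(a) follows from Theorem 2 and Example 1 in Section IV. Theorem 3 is proved in the Appendix.

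### A. Lower Bound on the Key Length

*Blocks.* Divide the samples into consecutive blocks of lengths $N_j=\mu^{j-1}s/2$ for $j=1,\dots,r-1$. If a block does not fit, shorten it to the remaining samples, omit it if fewer than $s/2$ remain, and omit all later blocks. Let $q\le r-1$ be the number of blocks used.

Let $V_j\in\mathbb F_2^{N_jL}$ list the packets of block $j$, with each packet replaced by zeros unless $A=B=1$. Define

$$K_j=H_jV_j\in\mathbb F_2^{2\mu N_j},$$

where the binary matrix $H_j$ is fixed below. A terminal can compute $K_j$ once it knows the other terminal's states on block $j$.

*Messages.* The first $2N_j$ bits of $K_{j-1}$ form two one-time pads for block $j$. The sender of $F_j$ uses the first pad to send its states on block $j$. The sender of $F_{j+1}$ uses the second pad to send its own states on that block. Thus $F_j$ first completes block $j-1$ and then opens block $j$. Messages after $F_{q+1}$ are empty.

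By induction, the sender of $F_j$ knows $K_{j-1}$ when composing it. The receiver learns $K_{j-1}$ from the first part of $F_j$ and can then read the second part. After $F_{q+1}$, both terminals know $K_0,\dots,K_q$ without error.

Let $K$ consist of all their bits that were not used as pads. Then

$$k=s+2(\mu-1)\sum_{j\le q}N_j .$$

If all $r-1$ blocks fit, this equals $\mu^{r-1}s$. Otherwise $\sum_jN_j>n-s/2$. In both cases (8) holds.

*Effective secrecy.* Fix $Z^n=z^n$. The unknown bits of $V_j$ are those of the packets with $A=B=1$ and $E=0$, and they are uniform and independent. Hence $K_0,\dots,K_q$ are independent, $K_0$ is uniform, and $K_j$ is uniform on an affine subspace. Its codimension $d_j(z^n)$ is $2\mu N_j$ minus the rank of the columns of $H_j$ at the unknown bits.

The states are determined by $z^n$. So $(K,\mathbf F)$ is obtained from $(K_0,\dots,K_q)$ by reordering the bits and adding a fixed vector. For uniform $Q_{\mathbf F}$, it follows that

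$$D(P_{K\mathbf FZ^n}\|P_{\mathrm{Unif}}Q_{\mathbf F}P_{Z^n})=\sum_{j\le q}\mathbb E\,d_j(Z^n).\tag{10}$$

Put $\zeta=(p^2(1-t)L-2\mu)/2>0$. By Hoeffding's inequality, a block of length $N$ has fewer than $(2\mu+\zeta)N$ unknown bits with probability at most $e^{-2\zeta^2N/L^2}$. A uniformly random binary matrix with $2\mu N$ rows and at least $(2\mu+\zeta)N$ columns lacks full row rank with probability at most $2^{-\zeta N}$. We can therefore fix $H_j$ so that

$$\mathbb E\,d_j\le2\mu N_j\big(e^{-2\zeta^2N_j/L^2}+2^{-\zeta N_j}\big)\le2^{-\theta N_j}.$$

The last step holds for some $\theta>0$ once $N_j$ exceeds a constant.

Full blocks have $N_j\ge js/2$, and a shortened block has length at least $s/2$. For $s_0$ large enough, (10) is thus at most $3\cdot2^{-\theta s/2}\le\epsilon$. This proves Theorem 1(b). ∎

**Remark 3.** Replacing $K_0$ by the all-zero string adds exactly $s$ to (10). So if (2) is relaxed to $\epsilon=o(n)$, the same rate is achievable with no initial key. By (7), a fixed number of messages still gives rate zero when $t>p$.

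### B. Upper Bound on the Key Length

Fix a $(\lambda,\tau)$-dominated splitting. We keep $\tau$ general for use in Section IV. Generate $J^n$, $Z_A^n$ and $Z_B^n$ letter by letter, using randomness independent of the protocol.

**Lemma 1.** *For every finite $W$ with $(W,J^n)-Y^n-Z_B^n$,*

$$I(W;J^n)\le I(W;Z_B^n)+(1+\lambda)\,I(W;J^n|Y^n)+n\tau.$$

*The same holds with $(X,Z_A)$ in place of $(Y,Z_B)$.*

*Proof.* Write $\tilde Z=Z_B$ and $U_i=(W,J^{i-1},\tilde Z_{i+1}^n)$. Telescoping and the independence of different letters give

$$
\begin{aligned}
I(W;J^n)-I(W;\tilde Z^n)&=\sum_{i=1}^n\big[I(W;J^i,\tilde Z_{i+1}^n)-I(W;J^{i-1},\tilde Z_i^n)\big]\\
&=\sum_{i=1}^n\big[I(U_i;J_i)-I(U_i;\tilde Z_i)\big].
\end{aligned}
$$

We have $U_i-Y_i-\tilde Z_i$. Apply (6) to $Q_{YJ}=P_{Y_iJ_i|U_i=u}$ and average over $u$. This bounds the $i$th term by $(1+\lambda)I(U_i;J_i|Y_i)+\tau$. Next,

$$
\begin{aligned}
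I(U_i;J_i|Y_i)&\le I(U_i,Y^n;J_i|Y_i)\\
&\overset{(a)}=I(W,J^{i-1},Y^n;J_i|Y_i)\\
&\overset{(b)}=I(W;J_i|Y^n,J^{i-1}),
\end{aligned}
$$

where (a) uses $(W,J^n)-Y^n-\tilde Z^n$ and (b) uses $J_i-Y_i-(Y^n,J^{i-1})$. The last expression sums to $I(W;J^n|Y^n)$. ∎

Treat $K$ as part of the last message. That is, put $G_j=F_j$ for $j<r$ and $G_r=(F_r,K)$, and let $W_j=(K_0,G_1,\dots,G_j)$. Define

$$\alpha_j=I(W_j;J^n|Y^n),\qquad\beta_j=I(W_j;J^n|X^n),\qquad\gamma_j=\sum_{i\le j}I(G_i;O_i|W_{i-1}),$$

where $O_i$ is the source sequence of the receiver of the $i$th message. Thus $\alpha_j$ and $\beta_j$ measure what Bob and Alice have learned about $J^n$. All three quantities vanish at $j=0$.

**Lemma 2.** *A message from Alice leaves $\beta$ unchanged, and a message from Bob leaves $\alpha$ unchanged. For every $j$,*

$$I(W_j;J^n)=\alpha_j+\beta_j+\gamma_j.\tag{11}$$

*Proof.* As in any two-party protocol, $P(w_j|x^n,y^n)$ is a function of $(x^n,w_j)$ times a function of $(y^n,w_j)$. Together with $X^n-J^n-Y^n$, this gives $X^n-(J^n,W_j)-Y^n$.

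Suppose Alice sends $G_j$. Then $G_j-(X^n,W_{j-1})-(Y^n,J^n)$, so $\beta_j=\beta_{j-1}$. The two Markov chains also imply $I(G_j;Y^n|J^n,W_{j-1})=0$. Hence

$$
\begin{aligned}
I(G_j;J^n|W_{j-1})&=I(G_j;Y^n|W_{j-1})+I(G_j;J^n|Y^n,W_{j-1})\\
&=(\gamma_j-\gamma_{j-1})+(\alpha_j-\alpha_{j-1}).
\end{aligned}
$$

Bob's messages are symmetric, and (11) follows by induction. ∎

*The recursion.* Let $\Delta=I(W_r;Z^n)$. By data processing, $I(W_j;Z_A^n)$ and $I(W_j;Z_B^n)$ are at most $\Delta$. Given $(X^n,Y^n)$, the sequence $Z_B^n$ is independent of $(W_j,J^n)$. Since $Z_B^n-Y^n-X^n$, Lemma 1 applies to $W_j$, and likewise on Alice's side. Combining it with (11) gives

$$\beta_j+\gamma_j\le\Delta+\lambda\alpha_j+n\tau,\qquad\alpha_j+\gamma_j\le\Delta+\lambda\beta_j+n\tau.\tag{12}$$

*The key length.* Suppose Alice sends the last message; the other case is symmetric. Since $K-(Y^n,K_0,\mathbf F)-\hat K$, Fano's inequality gives

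$$\gamma_r\ge I(K;Y^n|K_0,\mathbf F)\ge I(K;\hat K|K_0,\mathbf F)\ge H(K|K_0,\mathbf F)-1-\delta k.$$

Put $\epsilon_1=I(K,\mathbf F;Z^n)$, $\epsilon_2=k-H(K|\mathbf F)$ and $\sigma=H(K_0|K,\mathbf F)\le s$. By (3), $\epsilon_1+\epsilon_2\le\epsilon$. The chain rule gives $\Delta\le\epsilon_1+\sigma$ and

$$H(K|K_0,\mathbf F)=H(K|\mathbf F)-H(K_0|\mathbf F)+\sigma\ge k-\epsilon_2-s+\sigma.$$

Therefore

$$\Delta\le s+\epsilon,\qquad(1-\delta)k-1\le\gamma_r+(s+\epsilon-\Delta).\tag{13}$$

*Proof of Theorem 2.* Let $\tau=0$ and $\lambda\ge1$, and put $m_j=\max\{\alpha_j,\beta_j\}$. By Lemma 2, one of $\alpha_j,\beta_j$ keeps its previous value. By (12), the other is at most $\Delta+\lambda m_{j-1}$. Hence

$$m_j\le\Delta(1+\lambda+\dots+\lambda^{j-1}).$$

If $\alpha_r\le\beta_r$, the first inequality in (12) gives $\gamma_r\le\Delta+(\lambda-1)\alpha_r$. Otherwise the second gives $\gamma_r\le\Delta+(\lambda-1)\beta_r$. Since $\min\{\alpha_r,\beta_r\}\le m_{r-1}$,

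$$\gamma_r\le\Delta+(\lambda-1)m_{r-1}\le\lambda^{r-1}\Delta.$$

Substituting this in (13) and using $\Delta\le s+\epsilon$ proves the theorem. ∎

## IV. On Sufficient Conditions for Slow Key Growth

Condition (6) ranges over joint distributions of $(Y,J)$. We now derive it from a less-noisy comparison that involves only input distributions.

**Definition 3.** Let $0<\eta\le1$. A splitting is *$\eta$-less noisy on Bob's side* if the following holds for some variable $T$ that can be computed from each of $Y$, $J$ and $Z_B$ alone. For every value $v$ of $T$ and every $Q_Y\ll P_{Y|T=v}$, the outputs $Q_J$ and $Q_{Z_B}$ of the channels $P_{J|Y}$ and $P_{Z_B|Y}$ satisfy

$$D(Q_J\|P_{J|T=v})\le\eta\,D(Q_{Z_B}\|P_{Z_B|T=v}).\tag{14}$$

A constant $T$ is allowed. Alice's side is defined symmetrically, with its own $T$.

Let $M\ge2$ be such that $P_{J|Y=y}\le M\,P_{J|T=v}$ pointwise whenever $y$ gives $T=v$, and likewise on Alice's side. Such an $M$ exists because the alphabets are finite.

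**Theorem 4.** *Suppose a finite source has a splitting that is $\eta$-less noisy on both sides. Then $C_r=0$ for every $r$. More precisely:*

*(a) If $\eta<1$, the splitting is $(\lambda,0)$-dominated for every $\lambda\ge\log(eM)/\log(1/\eta)$, so Theorem 2 applies.*

*(b) If $\eta=1$, put $c=6\ln(eM)\log M$. Every protocol with $s+\epsilon\le cn$ satisfies*

$$(1-\delta)k\le4cn\Big(\frac{s+\epsilon}{cn}\Big)^{2^{1-r}}+1.$$

The proof uses an approximate triangle inequality for divergence.

**Lemma 3.** *Let $P,Q,Q'$ be pmfs with $Q\ll Q'$ and $Q'\le MP$. For every $\lambda>0$,*

$$D(Q\|P)\le(1+\lambda)\,D(Q\|Q')+(eM)^{1/\lambda}D(Q'\|P).$$

*Proof.* Work in nats, and put $\kappa=1/\lambda$ and $w=Q'/P\in[0,M]$. Then $D(Q\|P)=D(Q\|Q')+\mathbb E_Q\ln w$. The Gibbs variational inequality and $\ln x\le x-1$ give

$$\kappa\,\mathbb E_Q\ln w\le D(Q\|Q')+\ln\mathbb E_Pw^{1+\kappa}\le D(Q\|Q')+\mathbb E_P\,\phi(w),$$

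where $\phi(w)=w^{1+\kappa}-1-(1+\kappa)(w-1)$.

Let $\psi(w)=w\ln w-w+1$, so that $\mathbb E_P\,\psi(w)=D(Q'\|P)$. Both $\phi$ and $\psi$ vanish at $w=1$ together with their first derivatives. On $(0,M]$ we have $\phi''\le\kappa(1+\kappa)M^\kappa\psi''$. Hence $\phi\le\kappa(eM)^\kappa\psi$ on $[0,M]$, and the claim follows. ∎

*Proof of Theorem 4.* We treat Bob's side. Fix $Q_{YJ}\ll P_{YJ}$ and a value $v$ with $Q_T(v)>0$. Let $Q'_v$ be the output of $P_{J|Y}$ for the input $Q_{Y|v}$. Then $Q_{J|v}\ll Q'_v\le MP_{J|v}$, and data processing gives

$$D(Q_{J|v}\|Q'_v)\le D(Q_{J|Y}\|P_{J|Y}|Q_{Y|v}).$$

(a) Here $(eM)^{1/\lambda}\eta\le1$. Lemma 3 and (14) give

$$D(Q_{J|v}\|P_{J|v})\le D(Q_{Z_B|v}\|P_{Z_B|v})+(1+\lambda)\,D(Q_{J|Y}\|P_{J|Y}|Q_{Y|v}).\tag{15}$$

Average over $v\sim Q_T$ and add $D(Q_T\|P_T)$ to both sides. Since $T$ is a function of $J$ and of $Z_B$, the result is (6) with $\tau=0$.

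(b) We claim that for every $\lambda>0$, (15) holds with $c/(3\lambda)$ added to its right side.

- If $\lambda\ge\ln(eM)$, use Lemma 3 with $(eM)^{1/\lambda}\le1+2\ln(eM)/\lambda$ and $D(Q'_v\|P_{J|v})\le\log M$, followed by (14).
- If $\lambda<\ln(eM)$, use $D(Q_{J|v}\|P_{J|v})\le D(Q_{J|v}\|Q'_v)+\log M$ and $\log M\le c/(3\lambda)$.

The splitting is thus $(\lambda,c/(3\lambda))$-dominated for all $\lambda>0$. Optimizing $\lambda$ in (12) gives

$$\beta_j+\gamma_j\le s+\epsilon+2\sqrt{cn\,\alpha_j/3},$$

and the same inequality with $\alpha_j$ and $\beta_j$ exchanged.

Put $y=(s+\epsilon)/(cn)\le1$. By Lemma 2, both $m_j$ and $\gamma_j$ are at most $\max\{m_{j-1},\ cny+2\sqrt{cn\,m_{j-1}/3}\}$. Starting from $m_0=0$, induction shows that both are at most $3cn\,y^{2^{1-j}}$. Now (13) proves (b).

In both cases, $s=o(n)$ and fixed $r$ force $k=o(n)$, so $C_r=0$. ∎

**Example 1** (proof of Theorem 1(a)). For the source (4), take

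$$J=(A,B,[S]_{AB}),\qquad Z_A=(A,[S]_{AE}),\qquad Z_B=(B,[S]_{BE}).$$

Given $J$, at least one of $X,Y$ is constant, so $X-J-Y$. The variable $Z_B$ is a function of $Z$. It is also a function of $(Y,E)$, so $Z_B-Y-X$. The same holds for $Z_A$, and we have a splitting.

On Bob's side take $T=B$. If $B=0$, then $Y$ is constant and both sides of (14) vanish. If $B=1$, then $Y=S$, while $J$ and $Z_B$ reveal $S$ with probabilities $p$ and $t$. The two divergences in (14) are then $p\,D(Q_S\|P_S)$ and $t\,D(Q_S\|P_S)$. Alice's side is symmetric.

For $t>p$ we can therefore take $\eta=p/t$ and $M=2^L$. Theorems 4(a) and 2 give (7). ∎

**Remark 4.** At $t=p$, Theorem 4(b) applies to this source. A positive rate then needs at least $\log\log(n/(s+\epsilon))-O(1)$ messages. Both converses remain valid if Alice's and Bob's observations pass through further independent channels, for example Gaussian ones, since they could add that noise privately.

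**Example 2.** Let $X,Y$ be uniform signs with $\mathbb E[XY]=\rho\in(0,1)$. Willie sees the pair $(X,Y)$ with probability $t$ and an erasure otherwise. The ordinary key capacity is positive exactly when $t<2\rho/(1+\rho)$ [18], [9].

Let $J$ be a uniform sign from which $X$ and $Y$ arise through independent binary symmetric channels of correlation $\sqrt\rho$. Let $Z_A$ and $Z_B$ be Willie's erased copies of $X$ and $Y$. The strong data processing inequality for this channel [19] gives

$$D(Q_J\|P_J)\le\rho\,D(Q_Y\|P_Y)=(\rho/t)\,D(Q_{Z_B}\|P_{Z_B}).$$

For $t\ge\rho$, Theorem 4 applies with constant $T$, $\eta=\rho/t$ and $M=2$. Hence, for $\rho\le t<2\rho/(1+\rho)$, two messages give a positive ordinary key rate, but no fixed number gives a positive stealthy rate. We make no claim about $C$ in this range.

## V. Conclusion

For the on-off satellite source with $t>p$ and long packets, the lower bound in (1) gives no positive rate, and no fixed number of messages improves on this. With $\Theta(\log(n/s))$ messages, the upper bound in (1) is attained to within four bits. In particular, the stealthy key capacity need not be the limit of the capacities $C_r$. Given an initial key of logarithmic length, no finite source needs more than logarithmically many messages. At the boundary $t=p$ our bounds leave a gap between $\log\log n$ and $\log n$ messages, and we have not determined the exact growth factor per message.

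## Appendix: Proof of Theorem 3

We use two standard facts about random binning; see, for example, [14], [20]. Let $(V^N,O^N)$ be i.i.d. on finite alphabets. Let $f$ be a uniformly random map from the values of $V^N$ to binary strings, with rate $\varrho$.

1. If $\varrho<H(V|O)$, the expected total variation distance of $f(V^N)$ from a uniform string independent of $O^N$ decays exponentially in $N$.
2. If $\varrho>H(V|O)$, then $V^N$ can be decoded from $(f(V^N),O^N)$ with exponentially small expected error probability.

*A base protocol.* For an $(m,\bar r,\bar s,\bar k,\bar\epsilon,\bar\delta)$ protocol, put

$$a_0=\bar s+I(\mathbf F;Z^m)+H(K|\hat K),\qquad b_0=H(K|\mathbf F,Z^m).$$

By (2) and Fano's inequality, $a_0\le\bar s+\bar\epsilon+1+\bar\delta\bar k$ and $b_0\ge\bar k-\bar\epsilon$. Along a sequence of protocols achieving a rate above $R$, we have $a_0/\bar k\to0$ and $b_0/\bar k\to1$. We can therefore fix one protocol and integers $a>a_0$ and $b<b_0$ such that

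$$b\ge2a,\qquad b-a>mR.$$

*One stage.* The terminals hold a pool of shared key bits. They run $N$ copies of the base protocol on fresh samples, taking the initial keys from the pool. Let $\Phi_j$ be the $N$ copies of the $j$th message. For a small $\zeta>0$, its sender transmits two hashes of $\Phi_j$ in its place.

- The first, $u_j$, is sent in the clear. It has $\lfloor N(H(F_j|F^{j-1},Z^m)-\zeta)\rfloor$ bits, and is empty if this number is negative.
- The second, $v_j$, is encrypted with a one-time pad from the pool. Together, $u_j$ and $v_j$ have $\lceil N(H(F_j|F^{j-1})+\zeta)\rceil$ bits.

The last sender also appends a one-time-padded hash of $K^N$ with $\lceil N(H(K|\hat K)+\zeta)\rceil$ bits. Both terminals then add a further hash $u_*(K^N)$ of $bN$ bits to the pool.

The length of $v_j$ is at most $N(I(F_j;Z^m|F^{j-1})+2\zeta)+2$, and these mutual informations sum to $I(\mathbf F;Z^m)$. For small $\zeta$ and large $N$, the stage therefore uses at most $aN$ pool bits.

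By facts 1 and 2 and averaging, the hashes can be fixed so that the following hold, each with error at most $2^{-\theta N}$ for some $\theta>0$:

- $\Phi_j$ is decodable from $(u_j,v_j,\Phi^{j-1})$, and $K^N$ is decodable from its padded hash and $\hat K^N$.
- $u_j$ is uniform given $(\Phi^{j-1},Z^{mN})$, and $u_*$ is uniform given $(\Phi^{\bar r},Z^{mN})$.

Compare the stage with the experiment in which every receiver is handed the correct plaintext. The two differ only after a decoding error. In that experiment the $N$ copies are i.i.d., and the ciphertexts are uniform and independent of the copies. Also, $\Phi^{j-1}$ determines $u_1,\dots,u_{j-1}$.

The triangle inequality now shows that, starting from a perfect pool, the stage is within total variation distance $2(\bar r+1)2^{-\theta N}$ of the ideal outcome. In the ideal outcome the two pools agree, and the pool and transcript are jointly uniform and independent of $Z^{mN}$.

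*Repeated stages.* Use $N_1=\lfloor s/a\rfloor$ copies in the first stage and $N_{i+1}=2N_i$ afterwards. The pool suffices because $bN_i\ge aN_{i+1}$. Shorten the last stage to fit the $n$ samples, and omit it if it has fewer than $N_1$ copies.

There are $O(\log(n/s))$ stages. Each has at most $\bar r+1$ messages, counting an empty one if needed for alternation. For large $n$, the final pool has length

$$k\ge(b-a)(n/m-N_1-1)\ge nR.$$

Each stage uses fresh samples, so the total variation errors add. For $c_0$ large, their sum $\nu$ is at most $n^{-3}$. In particular, $\Pr(K\ne\hat K)\le1/n$.

The total length $\ell$ of $(K,\mathbf F)$ is $O(n)$. Couple $(K,\mathbf F)$ with a uniform string independent of $Z^n$ so that they differ with probability at most $\nu$. Fano's inequality then gives

$$D(P_{K\mathbf FZ^n}\|P_{\mathrm{Unif}}Q_{\mathbf F}P_{Z^n})=\ell-H(K,\mathbf F|Z^n)\le\nu\ell+h(\nu)\le1/n$$

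for uniform $Q_{\mathbf F}$ and large $n$. ∎
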